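# The price of consistency for local, duplicate-preserving clustering in fixed dimensional spaces. Logarithmic bounds for *k*-means

Claude

*Autonomous unpublished manuscript*

**Abstract**
The *k*-means algorithm violates Kleinberg's consistency axiom already in the plane. The usual remedies weaken the axiom or restrict the data. We keep the axiom and ask how much *k*-means cost must be given up for it. We consider randomized clustering functions that are consistent for every seed, on metric and non-metric distances alike, and that retain three properties of *k*-means: scale-invariance, locality and keeping duplicates together. We prove that their expected approximation ratio is $\Omega(\log k)$, even for data on a line. The reason is that such a function cannot count: it holds a group of points apart from a large cluster essentially no more firmly than it holds some single member of the group. Conversely, in every fixed dimension a quadratic-time algorithm has all these properties and ratio $O(\log^3 k)$. With $(1+\varepsilon)k$ clusters the ratio can be made constant.

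**Keywords** Cluster analysis · Consistency property · Fixed dimensional Euclidean space · Randomized clustering · Approximation ratio · *k*-Means algorithm

## 1 Introduction

Kleinberg (2002) proposed that a clustering should survive any change of the data that tightens its clusters and moves them apart. He showed that centroid-based methods fail this test. Kłopotek and Kłopotek (2021) observed that his counterexample does not fit into a Euclidean space of fixed dimension, and gave counterexamples for *k*-means in dimensions two and three. They then restricted the transformations, or the data sets, until *k*-means passed.

We leave the axiom and the data unrestricted, and ask how closely a consistent function can imitate *k*-means. Data points carry labels from $\mathbb N$, and the number of clusters is part of the input, as in Zadeh and Ben-David (2009).

**Definition 1** A *distance function* on a finite set $S\subset\mathbb N$ assigns a positive number $d(x,y)=d(y,x)$ to each pair of distinct points. The triangle inequality is not required. A *clustering function* $f$ maps each such $d$ and each $1\le\ell\le|S|$ to a partition $f(d,\ell)$ of $S$ into exactly $\ell$ clusters.

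The first two properties below are Kleinberg's. The third is taken from Ackerman et al. (2010).

**Property 1** (consistency) *Let $\Gamma=f(d,\ell)$. If $d'\le d$ inside the clusters of $\Gamma$ and $d'\ge d$ between them, then $f(d',\ell)=\Gamma$. Such a $d'$ is called a $\Gamma$-transformation of $d$.*

**Property 2** (scale-invariance) *$f(td,\ell)=f(d,\ell)$ for all $t>0$.*

**Property 3** (locality) *If $\Gamma'\subseteq f(d,\ell)$ and $d'$ is the restriction of $d$ to the union of the clusters in $\Gamma'$, then $f(d',|\Gamma'|)=\Gamma'$.*

The fourth property says that sufficiently exact copies of a point are not separated.

**Property 4** (duplicate preservation) *Let $S$ be partitioned into at least $\ell$ blocks. Let $d_0$ be zero inside each block and equal to a positive constant, depending on the two blocks, between any two blocks. Then $f(d,\ell)$ splits no block whenever $\max|d-d_0|$ is small enough.*

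On Euclidean data, and apart from the choice among tied optima, exact *k*-means has Properties 2–4. Only consistency is missing.

**Definition 2** A *randomized clustering function* is a clustering function drawn at random, independently of the data. It is *admissible* if almost every realization has Properties 1–4. It has *ratio $\alpha$ for $k$ clusters in $\mathbb R^m$* if
$$\mathbb E\,Q(f(d,k))\le\alpha\,Q_k^*$$
for every data set of more than $k$ distinct points of $\mathbb R^m$. Here $Q$ is the *k*-means cost and $Q^*_k$ is its minimum over partitions into $k$ clusters.

Our main result is that no ratio independent of $k$ can be attained, whatever the running time.

**Theorem 1** *If an admissible randomized clustering function has ratio $\alpha$ for $k\ge3$ clusters on the real line, then*
$$\alpha\ge\tfrac1{72}\left\lfloor\log_8(k/12)\right\rfloor .$$

The same bound therefore holds in every $\mathbb R^m$. In fixed dimension it is tight up to the exponent of the logarithm.

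**Theorem 2** *For all $m\ge1$ and $k\ge2$ there is an admissible randomized clustering function with ratio $2^{O(m)}\log^3k$ for $k$ clusters in $\mathbb R^m$. On $n$ points it is computed from the distances in $O(n^2)$ operations.*

The logarithmic loss comes entirely from insisting on exactly $k$ clusters.

**Theorem 3** *For every $m$ there is one admissible randomized clustering function, computed in $O(n^2)$ operations, such that for all sets of $n$ distinct points of $\mathbb R^m$ and all $1\le k<\ell\le n$,*
$$\mathbb E\,Q(f(d,\ell))\le 2^{O(m)}\,\frac{\ell}{\ell-k}\;Q_k^* .$$

Section 2 recalls the *k*-means cost. Section 3 extracts numerical merging thresholds from Properties 1–4. Section 4 explains why these thresholds cannot follow the sizes of clusters and derives Theorem 1. Section 5 presents the algorithm behind Theorems 2 and 3. Section 6 contains conclusions and a discussion of related work.

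## 2 *k*-Means cost

For points of $\mathbb R^m$ and a partition $\Gamma$, with $\boldsymbol\mu(C)$ the gravity center of a cluster $C$,
$$Q(\Gamma)=\sum_{C\in\Gamma}\sum_{x\in C}\|x-\boldsymbol\mu(C)\|^2=\sum_{C\in\Gamma}\frac1{2|C|}\sum_{x,y\in C}d(x,y)^2. \tag{1}$$

We use three elementary facts.

- Replacing $\boldsymbol\mu(C)$ by another point cannot lower the cost.
- A cluster containing two points at distance $\lambda$ costs at least $\lambda^2/2$.
- Uniting two very tight groups of sizes $a\le b$ at distance 1 costs $ab/(a+b)\in[a/2,a]$ in the limit.

The classical consistent functions, single linkage and min-sum, have unbounded ratio already for $k=2$ on the line. Given tight groups of $N$ points at 0 and at 1, and one point at 3, single linkage isolates the last point. It pays about $N/2$ instead of about 4. Given $N$ points near 0 and single points at 1 and $N/2$, min-sum joins the two single points. It pays an amount of order $N^2$ instead of about 1.

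## 3 Merging thresholds of a consistent function

In this section $f$ is a fixed clustering function with Properties 1–4.

**Lemma 1**

(a) *Let $\Gamma_i=f(d_i,\ell)$ for $i=1,2$. If $d_2\le d_1$ on the pairs joined only by $\Gamma_1$, and $d_1\le d_2$ on the pairs joined only by $\Gamma_2$, then $\Gamma_1=\Gamma_2$.*

(b) *For each $S$ there is $\eta>0$ such that $f(d,|\Gamma|)=\Gamma$ whenever all distances inside the blocks of a partition $\Gamma$ are at most $\eta$ times the smallest distance between its blocks.*

(c) *Let $S$ consist of at most $\ell$ parts with given distances inside them. If all distances between the parts are large enough, no cluster of $f(d,\ell)$ meets two parts.*

*Proof* (a) Take $\min(d_1,d_2)$ on the pairs joined by at least one of the partitions, and $\max(d_1,d_2)$ elsewhere. This is a $\Gamma_i$-transformation of $d_i$ for both $i$.

(b) Apply Property 4 with $d_0=1$ between blocks, and then Properties 2 and 1. There are only finitely many $\Gamma$.

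(c) Intersect the clusters of $\Gamma_1=f(d,\ell)$ with the parts. Unite intersections inside parts until a partition $\Gamma_2$ with $\ell$ blocks remains. Let $D$ bound the distances inside parts, and let $d_2$ equal $D$ inside the blocks of $\Gamma_2$ and $D/\eta$ between them. By (b), $f(d_2,\ell)=\Gamma_2$. A pair joined only by $\Gamma_1$ meets two parts. So if the parts are at least $D/\eta$ apart, (a) gives $\Gamma_1=\Gamma_2$. □

We reserve two labels $o,o'$ to serve as a yardstick. Let $d$ be a distance function on a set $S$ that avoids them, with $|S|\ge2$. A *$\lambda$-extension* of $d$ is any extension $\bar d$ to $S\cup\{o,o'\}$ with $\bar d(o,o')=\lambda$. Put
$$G(d)=\inf\{\lambda:\ f(\bar d,3)=\{S,\{o\},\{o'\}\}\text{ for some $\lambda$-extension }\bar d\,\}.$$
By Lemma 1(b), $G(d)$ is finite. By Properties 1 and 2, it is non-decreasing in every distance, and $G(td)=tG(d)$.

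**Lemma 2**

(a) *If $\{o,o'\}\in f(\bar d,3)$ for some $\lambda$-extension $\bar d$, then $\lambda\le G(d)$.*

(b) *Decreasing distances inside the clusters of $f(d,2)$ does not change $G(d)$.*

*Proof* (a) Otherwise some $\lambda'$-extension with $\lambda'<\lambda$ yields $\{S,\{o\},\{o'\}\}$. This contradicts Lemma 1(a).

(b) Let $\lambda<G(d)$, and take a $\lambda$-extension with $o,o'$ far from $S$. By Lemma 1(c) and locality, its partition into three clusters is $f(d,2)\cup\{\{o,o'\}\}$. This partition survives the decrease, so by (a) the new value of $G$ is at least $\lambda$. Monotonicity gives the reverse inequality. □

**Definition 3** Let $U,V$ be disjoint nonempty sets. Restrict $d$ to $U\cup V$, and replace all distances inside $U$ and inside $V$ by $\varepsilon$. The limit of $G$ as $\varepsilon\downarrow0$ is the *merging threshold* $H_d(U,V)$. Its value when all distances between $U$ and $V$ equal 1 is the *weight* $W(U,V)$.

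Weights are positive by Lemmas 1(b) and 2(a). The threshold is monotone and homogeneous in the distances between $U$ and $V$. Hence
$$W(U,V)\min_{U\times V}d\ \le\ H_d(U,V)\ \le\ W(U,V)\max_{U\times V}d. \tag{2}$$

**Lemma 3**

(a) *If $\{U,V\}$ is a partition of $S$, then $H_d(U,V)\le G(d)$, with equality if $f(d,2)=\{U,V\}$.*

(b) *Suppose $f(d,\ell)$ arises from a partition $\Pi$ with $\ell+1$ blocks by uniting the blocks $U$ and $V$. Then $H_d(U,V)\le H_d(U',V')$ for all distinct $U',V'\in\Pi$.*

*Proof* Part (a) follows from monotonicity and Lemma 2(b).

For (b), suppose that $H_d(U',V')<\lambda<H_d(U,V)$. Replace all distances inside the blocks of $\Pi$ by a small $\varepsilon$. This preserves $f(d,\ell)$ and makes $f(d,\ell+1)=\Pi$. It also makes $G$ smaller than $\lambda$ on $U'\cup V'$, while $G$ exceeds $\lambda$ on $U\cup V$.

Add $o,o'$ far away, at mutual distance $\lambda$, and ask for $\ell+2$ clusters. By Lemma 1(c) and locality the result is
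$$f(d,\ell)\cup\{\{o\},\{o'\}\}\qquad\text{or}\qquad\Pi\cup\{\{o,o'\}\}.$$
In the first case locality gives $G\le\lambda$ on $U\cup V$. In the second, locality and Lemma 2(a) give $G\ge\lambda$ on $U'\cup V'$. Both are contradictions. □

In particular, if $f(d,2)=\{U,V\}$ and $\emptyset\ne Z\subsetneq U$, then
$$H_d(Z,U\setminus Z)\le H_d(Z,V). \tag{3}$$
When (3) fails for a proposed partition, we say that $Z$ *defects* from it.

## 4 Reasons for the logarithmic loss

In this section $f$ is admissible and has ratio $\alpha<\infty$ for some $k\ge3$ on the line. Thresholds and weights are now random variables. The approximation guarantee fixes their order of magnitude.

**Lemma 4**

(a) *If $d$ comes from a placement of $S$ on the line, then $\mathbb P(G(d)>\lambda)\le2\alpha\,Q(\{S\})/\lambda^2$.*

(b) *If $\mu=\min(|U|,|V|)$ and $t>0$, then*
$$\mathbb P\big(W(U,V)>t\sqrt\mu\big)\le2\alpha/t^2,\qquad \mathbb P\big(W(U,V)<\sqrt\mu/t\big)\le\alpha/t^2 .$$

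*Proof* (a) Add $k-1$ points at distance at least $\lambda$ from $S$ and from each other. Let $o,o'$ be two of them, at distance exactly $\lambda$. The partition into $S$ and singletons costs $Q(\{S\})$, and every other partition into $k$ clusters costs at least $\lambda^2/2$. If the first is returned, locality gives $G(d)\le\lambda$. Markov's inequality finishes the proof.

(b) For the first bound, place $U$ in $[-\varepsilon,0]$ and $V$ in $[1,1+\varepsilon]$. Then $W(U,V)\le G(d)$. Apply (a) and let $\varepsilon\to0$.

For the second, place $U$ in $[0,\varepsilon]$ and $V$ in $[1-\varepsilon,1]$. Far away place $o,o'$ at mutual distance $\lambda=\sqrt\mu/t$, and add $k-3$ remote single points. There are $k+1$ blocks, and $Q_k^*\le\lambda^2/2+o(1)$. By Property 4, with probability tending to 1 as $\varepsilon\to0$, the output unites exactly two blocks. If it unites $o$ and $o'$, then locality and Lemmas 2(a) and 3(a) give $\lambda\le H_d(U,V)\le W(U,V)$. Every other choice costs at least $\mu/2-o(1)$. Apply Markov's inequality. □

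So a group of $g$ points typically has weight of order $\sqrt g$ against a large set. One would expect this weight to accumulate from the members of the group. The central step of the paper is that it cannot.

**Theorem 4** *Let $f$ be admissible with finite ratio for some $k\ge3$ on the line. Let $P$ be a finite set of labels and let $B_1\subset B_2\subset\cdots$ be disjoint from $P$, with $|B_N|=N$, all avoiding $o,o'$. For every $\varepsilon>0$, with probability tending to 1 as $N\to\infty$,*
$$W(A,B_N)\le(1+\varepsilon)\max_{x\in A}W(\{x\},B_N)\quad\text{for all nonempty }A\subseteq P .$$

The proof is given in Appendix A.1. In effect, an admissible function recognizes a large group only because some member happens to have drawn a large weight. Among $k$ groups of size about $\log k$, one is likely to have no such member.

*Proof of Theorem 1* Let $g=\lfloor\log_8(k/12)\rfloor$, which we may assume positive, and let $r=\lceil k/2\rceil$. Take disjoint sets $P_1,\dots,P_r$ of $8g$ labels each. By Theorem 4 there are further disjoint sets $B^1,\dots,B^r$, each of size at least $g$, such that with probability at least $0.9$
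$$W(A,B^i)\le2\max_{x\in A}w(x)\quad\text{for all $i$ and all nonempty }A\subseteq P_i . \tag{4}$$
Here $w(x)=W(\{x\},B^i)$ for $x\in P_i$.

We draw a data set independently of $f$. Choose uniformly and independently a $g$-element subset $A_i\subset P_i$ for each $i$, and a point $x_0\in\bigcup_iP_i$. Let $x_0\in P_{i_0}$ and $R=g+10$. Place

- $B^i$ at $iR$, for every $i$;
- $A_i$ at $iR+1$, for every $i\ne i_0$;
- $x_0$ at $i_0R+3$;
- one more point at 0, if $k$ is even.

Spread each of these $k+1$ blocks over an interval of length $\varepsilon$, and let $\varepsilon\to0$. Uniting $x_0$ with $B^{i_0}$ shows that $Q_k^*\le9+o(1)$. Uniting any other two blocks costs at least $g/2-o(1)$.

Fix a realization of $f$ satisfying (4). Let $\omega$ be a median of the numbers $w(x)$, and call $x$ *light* if $w(x)\le\omega$. At least half of the points are light, so at least $r/3$ of the sets $P_i$ contain $2g$ or more light points. For each such $i$, the set $A_i$ is entirely light with probability at least $8^{-g}$. Since $r/3-1\ge8^g$, whatever $x_0$ is, some $A_i$ with $i\ne i_0$ is entirely light with probability at least $1-1/e$. Moreover, $w(x_0)\ge\omega$ with probability at least $1/2$.

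When both events occur and $\varepsilon$ is small, (2) and (4) give
$$H_d(\{x_0\},B^{i_0})\ge(3-2\varepsilon)\,\omega>(1+2\varepsilon)\,2\omega\ge H_d(A_i,B^i).$$
By Property 4 the output unites two blocks. By Lemma 3(b) they are not $\{x_0\}$ and $B^{i_0}$.

All this happens with probability at least $0.9\cdot\frac12(1-1/e)>\frac14$. Averaging the approximation guarantee over the data sets and letting $\varepsilon\to0$, we obtain $9\alpha\ge g/8$. □

## 5 Random-order linkage

Theorem 4 also suggests a construction. Give each point a random arrival time, uniform on $(0,1)$. The first member of a group of $g$ points arrives at a time of order $1/g$, so this one point can stand for the size of the group.

For the dimension $m$ and a parameter $p\ge3$, put
$$K=16^{m+2},\qquad\beta=4(m+3)\,p/\ln p .$$

---

**Algorithm 1** Random-order linkage.

**Seed:** independent times $\tau_x$, uniform on $(0,1)$, for $x\in\mathbb N$. The *level* of $x$ is the integer $j\ge0$ with $K^{-j-1}<\tau_x\le K^{-j}$.

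**Data:** a distance function $d$ on $S$ and the number of clusters $\ell$.

1. For $x,y\in S$ with $\tau_y<\tau_x$, put $\tilde d(x,y)=d(x,y)$ if the two levels are equal, and $\tilde d(x,y)=d(x,y)/\beta$ otherwise.
2. The *parent* of $x$ is the earlier point $y$ minimizing $\tilde d(x,y)$. Denote the minimum by $b(x)$.
3. The *score* of $x$ is $b(x)^2/\tau_x$. The earliest point has no parent and has infinite score.
4. Make the $\ell$ points of highest score *roots*. Every other point joins the cluster of its parent.

All ties are resolved in favor of the smaller label.

---

The factor $\beta$ favors links to much earlier points. It keeps chains of links from drifting away from where they started.

**Theorem 5** *For every seed with distinct times, Algorithm 1 has Properties 1–4.*

*Proof* Scale-invariance is immediate.

Consider a $\Gamma$-transformation, where $\Gamma$ is the output. A root is the earliest point of its cluster, so its score depends only on distances between clusters and cannot fall. A non-root has its parent in its own cluster, so its score cannot rise. Hence the roots are unchanged. The old parent of a non-root still beats every candidate from another cluster, so the new parent lies in the old cluster. This proves consistency.

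Deleting whole clusters preserves the parents and scores of the remaining non-roots. It can only raise the scores of the remaining roots. This proves locality.

Finally let $d\to d_0$ as in Property 4. A point that is not the earliest in its block eventually has its parent in that block, and its score tends to zero. The earliest points of the blocks have scores bounded away from zero, and there are at least $\ell$ of them. So all roots are among them, and no block is split. □

The algorithm takes $O(n^2)$ operations, and its partitions are nested as $\ell$ grows. Theorem 2 is obtained with $p=3+\ln k$ and Theorem 3 with $p=3$. The cost estimates are proved in Appendices A.2 and A.3.

## 6 Conclusions

We have estimated what it costs to add Kleinberg's consistency to scale-invariance, locality and duplicate preservation. In every fixed dimension the best expected *k*-means ratio is at least of order $\log k$ and at most of order $\log^3k$. It becomes constant once a fixed fraction of additional clusters is allowed.

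Kłopotek and Kłopotek (2021) wanted clustering preserving transformations in order to generate test data. For Algorithm 1 with a fixed seed, every $\Gamma$-transformation produces a test with a known answer.

We have not closed the gap between the exponents 1 and 3. The lower bound needs the approximation guarantee only on the line, but it uses all four properties for each seed, also on non-metric distances. It therefore does not cover functions defined only on metrics, or functions that are consistent only in distribution.

Several earlier reconciliations change the axiom or the class of data sets. Examples are gravitational and dataset consistency (Kłopotek & Kłopotek, 2021), centric consistency (Kłopotek & Kłopotek, 2022), monotonic consistency (Strazzeri & Sánchez-García, 2018) and the refined consistency of Cohen-Addad et al. (2018). Kuroda et al. (2026) replace the output by a hierarchy. Zadeh and Ben-David (2009) and Ackerman et al. (2010) keep the axiom and classify known algorithms by their properties, without bounding the *k*-means cost. The "consistent clustering" of Lattanzi and Vassilvitskii (2017) is a different notion, concerning changes of centers over time.

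The guarantees of Algorithm 1 may be compared with those of *k*-means++, which is not designed to be consistent. In any dimension it has ratio $O(\log k)$ (Arthur & Vassilvitskii, 2007), and constant ratio with $O(k)$ centers (Aggarwal et al., 2009).

Several of our ingredients are borrowed. Lemma 1(a) is the common-transformation argument of Kleinberg (2002). Random order was used for facility location by Meyerson (2001) and for online *k*-means by Moshkovitz (2021). Linking each point to a near point of higher priority and cutting some links appears in Dasgupta and Long (2005) and Rodriguez and Laio (2014). Chains of nearest earlier points in a random order were studied by Aldous (2018).

## Appendix A: Proofs of selected theorems

### A.1 Proof of Theorem 4

Fix disjoint nonempty sets $X,Y\subseteq P$. By induction on $|A|$, it suffices to show that for each $\theta\in(1,2]$, with probability tending to 1,
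$$W(X\cup Y,B_N)\le\theta^3\max\{W(X,B_N),W(Y,B_N)\}. \tag{5}$$

We use *configurations* of three or four groups, with a constant distance between any two groups. These distances may depend on the realization of $f$. The distance inside the groups is taken so small that $f(d,2)$ splits none of them.

We write $h(U\mid V_1,V_2;a_1,a_2)$ for $H_d(U,V_1\cup V_2)$ when all distances from $U$ to $V_i$ equal $a_i$.

The first step shows that a group close to a large set is hardly repelled by an outlier attached to that set.

**Lemma 5** *For all $s,\delta>0$ there is $t>0$ such that, for all large $N$,*
$$\mathbb P\big(h(X\mid Y,B_N;1,t)>s\big)\le\delta .$$

*Proof* The point is that $t$ does not depend on $N$. We first treat one set $E=B_n$ and then pass to its supersets.

Let $E'$ be another set of $n$ labels. Consider the three groups $Y$, $X\cup E$ and $E'$, with
$$d(Y,X\cup E)=1,\qquad d(X\cup E,E')=\frac{2W(Y,X\cup E)}{W(X\cup E,E')},$$
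and with $d(Y,E')$ very large. By Lemma 3(b) the output is $\{X\cup Y\cup E,\,E'\}$. Apply (3) to $Z=X$, with $t$ the small distance inside the groups. This gives
$$\lim_{t\to0}h(X\mid Y,E;1,t)\le\frac{2W(Y,X\cup E)\,W(X,E')}{W(X\cup E,E')}. \tag{6}$$
By Lemma 4(b) the right side tends to 0 in probability as $n\to\infty$. The same holds with $X$ and $Y$ exchanged.

Now let $N\ge2n$, $J=B_N\setminus E$ and $0<t\le\sigma$. Consider the groups $X,Y,E,J$ with
$$d(X,Y)=1,\quad d(X,E)=d(Y,E)=t,\quad d(X,J)=d(Y,J)=\sigma,\quad d(E,J)=\sigma/\sqrt n .$$
Suppose that $H_d(X,Y\cup E)$ and $H_d(Y,X\cup E)$ are both smaller than
$$\sigma\min\left\{W(X,J),\ W(Y,J),\ \frac{W(X\cup E,J)}{\sqrt n},\ \frac{W(Y\cup E,J)}{\sqrt n}\right\}. \tag{7}$$
Then $X$ defects from $\{X\cup J,\,Y\cup E\}$, and $Y\cup E$ defects from $\{X,\,Y\cup E\cup J\}$. The other two partitions that separate $X$ from $Y$ are excluded symmetrically. So $X$ and $Y$ share a cluster.

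By Lemma 2(b), we may now shrink $d(X,Y)$ and the distances inside the groups arbitrarily without changing $G(d)$. The result is dominated by a fixed placement $d_1$ on the line, with $X\cup Y$ near $-2\sigma$, $J$ near 0 and $E$ near $2\sigma/\sqrt n$. Hence
$$h(X\mid Y,B_N;1,t)\le H_d(X,Y\cup E\cup J)\le G(d)\le G(d_1).$$

As a single cluster, this placement costs at most $5\sigma^2(|X|+|Y|+1)$. By Lemma 4(a) we can choose $\sigma$, independently of $n$ and $N$, so that $\mathbb P(G(d_1)>s)\le\delta/2$. By Lemma 4(b), the quantity (7) is bounded away from zero in probability, uniformly in $n$ and $N\ge 2n$. By (6) we can therefore choose $n$, and then $t$, so that our supposition fails with probability at most $\delta/2$ for every $N\ge2n$. □

We now prove (5). Fix $\delta>0$. Write $B=B_N$, let $B'$ be another set of $N$ labels, and put $c=N^{-1/2}$. Define the non-decreasing functions
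$$\psi(a)=h(B\mid X,B';a,c),\qquad\psi'(a)=h(B'\mid X,B;a,c).$$

By Lemma 4 there is $C\ge2$, independent of $N$, such that the following hold together with probability at least $1-\delta$. Here $U,V$ range over disjoint nonempty unions of the groups $X,Y,B,B'$.

- $W(U,V)\in[1/C,C]$ whenever $U\in\{X,Y\}$.
- $cW(U,V)\in[1/C,C]$ whenever $U\supseteq B$ and $V\supseteq B'$.
- $\psi(1)\le C$.

For the last item, apply Lemmas 3(a) and 4(a) with $X$ near $-2$, $B$ near 0 and $B'$ near $2c$. The cost of this placement is bounded independently of $N$. We work on this event and put $D=2C^2$.

**Three groups.** Take $d(X,B)=d(Y,B)=1$ and $d(X,Y)=D$. Since $DW(X,Y)>W(X,B)$, Lemma 3(b) shows that the output separates $X$ from $Y$. Lemma 3(a) then gives
$$W(X\cup Y,B)\le\max\{h(Y\mid X,B;D,1),\ h(X\mid Y,B;D,1)\}. \tag{8}$$

Next take $d(X,B')=a'\le1/D$, $d(X,B)=Da'$ and $d(B,B')=c$. The pair $X,B'$ has strictly the smallest threshold, so it is united. Lemma 3(a) gives
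$$\psi'(a')\le\psi(Da'). \tag{9}$$

**A range on which $\psi$ is almost constant.** Choose an integer $r$ with $\theta^r>C^2$. By Lemma 5 and homogeneity there are constants $1=a_0>a_1>\dots>a_r>0$, with $a_{i+1}\le a_i/D^2$, such that for large $N$, with probability at least $1-\delta$,
$$h(X\mid Y,B;DC^2,a_{i+1})<\frac{a_i}{DC}\qquad(0\le i<r). \tag{10}$$

Assume (10), and let $N$ be so large that $c\le a_r$. Then $1/C\le\psi(a_r)\le\psi(a_0)\le C$. So $\psi(a_i)\le\theta\psi(a_{i+1})$ for some $i<r$. Put $a=a_{i+1}$ and $a'=a_i/D$. By (9),
$$\psi'(a')\le\theta\psi(a),\qquad a\le a'/D,\qquad a'\le1/D .$$

**Four groups.** Put
$$b=\frac{\psi(a)}{\theta\,W(Y,B)}\in[1/D,\,C^2],\qquad b'=\frac{\theta^2\psi(a)}{W(Y,B')},$$
and consider the configuration
$$d(X,B)=a,\quad d(X,B')=a',\quad d(Y,B)=b,\quad d(Y,B')=b',\quad d(X,Y)=Db,\quad d(B,B')=c .$$
Note that $Db\ge1$ and $b\ge c$. Six of the seven partitions into two clusters have a defector, as the table shows. The entries follow from (2), (10) and the bounds on the weights. Juxtaposition denotes union.

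| Partition | Defector | Threshold to the rest of its cluster | Threshold to the other cluster |
|---|---|---|---|
| $XB,\ YB'$ | $B'$ | $\theta^2\psi(a)$ | $\psi'(a')\le\theta\psi(a)$ |
| $XBB',\ Y$ | $B$ | $\psi(a)$ | $\psi(a)/\theta$ |
| $XB',\ YB$ | $X$ | $\ge a'/C$ | $<a'/C$ |
| $XYB',\ B$ | $X$ | $\ge a'/C$ | $\le Ca\le a'/(2C)$ |
| $YBB',\ X$ | $B$ | $\ge1/C$ | $\le Ca\le1/(2C)$ |
| $XY,\ BB'$ | $X$ | $\ge1/C$ | $\le Ca'\le1/(2C)$ |

The output must therefore be $\{X\cup Y\cup B,\,B'\}$. Applying (3) to $Z=Y$ gives
$$b\cdot h(Y\mid X,B;D,1)\le b'\,W(Y,B')=\theta^3\,b\,W(Y,B).$$

Thus $h(Y\mid X,B;D,1)\le\theta^3W(Y,B)$ with probability at least $1-2\delta$ for large $N$. The same argument applies with $X$ and $Y$ exchanged, and one constant $C$ can serve for both. Since $\delta$ was arbitrary, (8) yields (5). □

### A.2 Proof of Theorem 2

The sign $\lesssim$ hides factors $2^{O(m)}$. Steps 1–4 hold for every $p\ge3$ and any number of roots.

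The *chain* of $x$ consists of $x$, its parent, the parent of that point, and so on up to the earliest point, regardless of the roots. Let $L_x(i,j)$ be the number of its points with level in $[i,j]$. For a set $A$ put $T_A=\min_{x\in A}\tau_x$.

**Step 1: two tail bounds.** Condition on the times of at most two given points, and call the other points *free*. Under any such conditioning,
$$\mathbb P(T_A\ge u)\le e^{2-|A|u}\qquad(u\ge0). \tag{11}$$
Indeed, for $u\le1$ all free points of $A$ must avoid $(0,u)$, and for $u>1$ the probability is zero. We claim also that, for integers $s,q\ge0$,
$$\mathbb P\big(L_x(j-s,j)\ge q\beta\big)^{1/(4p)}\le\pi_{s,q}:=2K^{(s+1)/4}e^{-(m+3)q}. \tag{12}$$

Fix a level $l$ and reveal $\max(\tau_y,K^{-l})$ for all $y$. This determines the chain up to and including its first point of level at least $l$, if there is one. If that point is free, its time is uniform on $(0,K^{-l})$.

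A link inside level $l$ always goes to the nearest earlier point, because $\beta>1$. Given the time $u$ of the current point and all later times, the nearest earlier point is determined. If it is free, its time is uniform on $(0,u)$. So each free point advances $-\ln\tau$ by an independent exponential variable of mean 1.

Level $l$ has length $\ln K$ on this scale. Hence, conditionally on the lower levels, the number of free chain points in level $l$ is dominated by a Poisson variable of mean $\ln K$. It follows that
$$\mathbb E\,p^{L_x(j-s,j)}\le p^2K^{(p-1)(s+1)} .$$
Markov's inequality and the definition of $\beta$ give (12).

**Step 2: charging the cost to links.** For $s,q\ge0$ put $\Lambda=\Lambda_{s,q}=16\cdot4^se^{q+1}$. Let $y\in S$ and let $a$ be an integer power of 2. Fix, independently of the times, a partition of $\{x\in S:d(x,y)\le a\}$ into at most $(5\Lambda)^m$ *cells* of diameter at most $a/\Lambda$. Such a partition exists by the volume bound in $\mathbb R^m$.

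With $j$ the level of $y$, let $N(y,a,s,q)$ count the points $x$ of this ball such that
$$L_x(j-s,j)\ge q\beta\quad\text{and}\quad T_A\ge K^{s-1}\tau_y\ \text{ for the cell }A\ni x .$$
Define a function that is non-decreasing in $b$:
$$\Phi(y,b)=\sum_{s,q\ge0}\ \sum_{a\le\Lambda_{s,q}\beta b}a^2\,N(y,a,s,q).$$
We claim that the output $\Gamma$ satisfies
$$Q(\Gamma)\le\sum_{y\text{ non-root}}\Phi(y,b(y)). \tag{13}$$

Fix a non-root $x$, and let $R$ be the total length of the links from $x$ to its root. It suffices to show that $x$ is counted on the right side of (13) with some $a\ge R$.

Let $D_l$ be the total length of those links that start below level $l$. Let $\rho_l\in[0,\infty]$ be the distance from $x$ to the nearest point of level greater than $l$. If the path reaches a point $y$ of level $l$ after length $D$, then $b(y)\le(D+\rho_l)/\beta$. So a link inside the level multiplies $D+\rho_l$ by at most $1+1/\beta$, and the link leaving the level multiplies it by at most 2. Therefore
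$$D_{l+1}\le2e^{L_x(l,l)/\beta}(D_l+\rho_l).$$

Choose $l$ with $D_l<R/2\le D_{l+1}$. Iterating the last inequality gives
$$R/2\le\sum_{i\le l}2^{l-i+1}e^{L_x(i,l)/\beta}\rho_i .$$
So for some $i\le l$,
$$R\le8\cdot4^{l-i}e^{L_x(i,l)/\beta}\rho_i .$$

The links starting at level $l$ or higher have total length above $R/2$. So for some $j\ge l$, those starting at level $j$ have total length at least $2^{-(j-l+2)}R$. Among their starting points let $y$ have the largest $b(y)$. That total is at most $(L_x(j,j)+\beta)\,b(y)$, and hence
$$R\le2^{j-l+2}e^{L_x(j,j)/\beta}\,\beta\,b(y).$$

Take $s=j-i$, $q=\lfloor L_x(i,j)/\beta\rfloor$ and $a$ with $R\le a<2R$. Then $d(x,y)\le a\le\Lambda\beta b(y)$ and $\rho_i>a/\Lambda$. The cell $A$ of $x$ thus has no point of level above $i$, so $T_A>K^{-i-1}\ge K^{s-1}\tau_y$. This proves (13).

**Step 3: moments of the charges.** By the choice of $K$,
$$\sum_{s,q\ge0}\Lambda^2(5\Lambda)^mK^{1-s}\pi_{s,q}\lesssim\sum_{s,q\ge0}2^{-(m+2)s}e^{-q}\lesssim1. \tag{14}$$

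Let $y\ne z$ belong to a set $C$. Condition on $\tau_y=t$ and $\tau_z=u$, and apply Hölder's inequality to three events. By (11) and (12),
$$\mathbb E\big[N(y,a,s,q)\,\mathbf 1\{\tau_z=T_C\}\big]\le\sum_{\text{cells }A}|A|\,\pi_{s,q}\int_0^\infty\!\!\int_0^\infty e^{(2-|A|K^{s-1}t)/3}\,e^{(2-|C|u)/3}\,dt\,du .$$
The right side is $\lesssim(5\Lambda)^mK^{1-s}\pi_{s,q}/|C|$. Summing with (14), we get for every fixed $b$
$$\mathbb E\big[\Phi(y,b)\,\mathbf 1\{\tau_z=T_C\}\big]\lesssim\beta^2b^2/|C| . \tag{15}$$

Next condition on $\tau_y=t$ and on at most one other time. We have
$$N(y,a,s,q)\le\frac{K^{1-s}}{t}\sum_A\sum_{x\in A}T_A\,\mathbf 1\{L_x(j-s,j)\ge q\beta\},$$
and $\|T_A\|_{4p}\lesssim p/|A|$ by (11). The Minkowski and Cauchy–Schwarz inequalities, with (12) and (14), give
$$\|\Phi(y,b)\|_{2p}\lesssim p\,\beta^2b^2/t . \tag{16}$$

**Step 4: leaders and followers.** Let $C_1,\dots,C_k$ be an optimal partition, of cost $Q^*=Q_k^*>0$. The earliest point $z_i$ of $C_i$ is its *leader*, and the other points are *followers*. A follower $y\in C_i$ has $b(y)\le d(y,z_i)$. By (15) and (1), the expected contribution of the followers to (13) is
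$$\lesssim\beta^2\sum_i\frac1{|C_i|}\sum_{y,z\in C_i}d(y,z)^2=2\beta^2Q^* . \tag{17}$$

A leader that is not a root is *lost*. Put
$$Z_i(\lambda)=\frac{\Phi\big(z_i,\sqrt{\lambda\tau_{z_i}}\big)}{\beta^2\lambda}.$$
A lost leader of score at most $\lambda$ contributes at most $\beta^2\lambda Z_i(\lambda)$ to (13). For fixed $\lambda$,
$$\|Z_i(\lambda)\|_p\lesssim p, \tag{18}$$
also conditionally on the time of any one point. To see this, split $\mathbb E Z_i^p$ according to the identity $y$ and the time $t$ of the leader, and apply Cauchy–Schwarz with (11) and (16). The resulting coefficients sum to at most $1+|C_i|\int_0^\infty e^{1-|C_i|t/2}\,dt=1+2e$.

Let $r_x$ be the distance from $x$ to the center of its optimal cluster, and put
$$M_x=r_x^2/\tau_x,\qquad\nu_\lambda=|\{x:M_x>\lambda/64\}| .$$
The count $\nu_\lambda$ is a sum of independent indicators with mean at most $64Q^*/\lambda$.

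There is an injection $\phi$ from the followers to $S$ such that
$$\text{the score of }y\text{ is at most }4M_{\phi(y)}. \tag{19}$$
Call a point a *record* if its $r$-value is smaller than those of all earlier points of its optimal cluster. Let $y^-$ be the last record before $y$ in that cluster. Put $\phi(y)=y^-$ if $y$ is a record, and $\phi(y)=y$ otherwise. This map is injective, $b(y)\le d(y,y^-)\le2r_{\phi(y)}$, and $\tau_{\phi(y)}\le\tau_y$.

**Step 5: lost leaders.** Now let there be $k$ roots, and let $p=3+\ln k$. Since $k^{1/p}\le e$, the bound (18) also holds for $Z(\lambda)=\max_iZ_i(\lambda)$.

Let $J$ be the number of lost leaders. It equals the number of followers that are roots. Consider the grid of numbers $2^iQ^*\ge Q^*/k$ with $i\in\mathbb Z$. Let $\lambda$ be the smallest grid value that bounds the scores of all lost leaders. They contribute at most $\beta^2J\lambda Z(\lambda)$ to (13). We show that
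$$\mathbb E[J\lambda Z(\lambda)]\lesssim p\ln\beta\cdot Q^* . \tag{20}$$

If $\lambda$ is the least grid value, then $J\lambda\le2Q^*$, and this event contributes $\lesssim pQ^*$. Otherwise some lost leader, and hence every root, has score above $\lambda/2$. By (19), at least $J$ points then have $M_x>\lambda/8$. In particular $1\le J\le\nu_\lambda$. We distinguish three cases.

*Case 1: $\lambda\le Q^*$.* For each grid value, $\lambda\nu_\lambda$ has mean at most $64Q^*$ and variance at most $64\lambda Q^*$. The variances form a geometric series, so $\|\max_{\lambda\le Q^*}\lambda\nu_\lambda\|_2\lesssim Q^*$. There are at most $1+\log_2k$ such grid values, so $\|\max_{\lambda\le Q^*}Z(\lambda)\|_p\lesssim p$. By Cauchy–Schwarz this case contributes $\lesssim pQ^*$.

*Case 2: $\lambda>Q^*$ and $\nu_\lambda\ge2$.* For each grid value,
$$\mathbb E\big[\nu_\lambda^{3/2}\mathbf 1\{\nu_\lambda\ge2\}\big]\le2\,\mathbb E[\nu_\lambda(\nu_\lambda-1)]\lesssim(Q^*/\lambda)^2 .$$
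By Hölder's inequality this case contributes $\lesssim\sum_{\lambda>Q^*}p\lambda(Q^*/\lambda)^{4/3}\lesssim pQ^*$.

*Case 3: $\lambda>Q^*$ and $\nu_\lambda=1$.* Here $J=1$. One point $w$ has $M_w>\lambda/8$, and all others have $M_x\le\lambda/64$. Since $r_w>0$, every set $C_i\setminus\{w\}$ is nonempty. Let $\Delta_i$ be the distance from the center of $C_i$ to the nearest other center, and put
$$Y_w=\min_i\ \Delta_i^2/T_{C_i\setminus\{w\}} .$$
For a fixed $w$, this variable is independent of $\tau_w$. We claim that
$$\lambda\le5Y_w,\qquad Y_w\le25\beta^2M_w . \tag{21}$$

At least $k$ points other than $w$ have score above $\lambda/2$. A point of $C_i\setminus\{w\}$ that is not its earliest has score at most $\lambda/16$. So the earliest points of all $k$ sets $C_i\setminus\{w\}$ have scores above $\lambda/2$. Take the index $i$ attaining $Y_w$ and the cluster with the nearest center. The later of their two earliest points has score at most $(\sqrt{Y_w}+2\sqrt{\lambda/64})^2$. This gives the first inequality.

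The lost leader $z\in C_i$ has its parent in another optimal cluster, at distance at most $\beta\sqrt{\lambda\tau_z}$. Both points lie within $\sqrt{M_w\tau_z}$ of their centers. Hence $\sqrt{Y_w}\le\beta\sqrt\lambda+2\sqrt{M_w}$, which gives the second inequality.

Let $\mu$ range over the integer powers of 2. If $Y_w\in(\mu/2,\mu]$, then (21) and $M_w>\lambda/8$ imply
$$\lambda\le5\mu,\qquad\tau_w\le r_w^2\min\{8/\lambda,\ 50\beta^2/\mu\}.$$
Integrate over $\tau_w$, using Cauchy–Schwarz and the conditional form of (18). The contribution of Case 3 is
$$\lesssim p\sum_wr_w^2\sum_\mu\mathbb P\big(Y_w\in(\mu/2,\mu]\big)^{1/2}\sum_{\lambda\le5\mu}\min\{8,\ 50\beta^2\lambda/\mu\}.$$
The last sum is $O(\ln\beta)$, and $\sum_wr_w^2=Q^*$. It remains to bound the sum of the square roots by a constant.

By (21) we may assume that all $\Delta_i$ are positive. Then $1/Y_w$ has the continuous distribution function
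$$F(u)=\prod_i(1-g_i(u)),\qquad g_i(u)=(1-u\Delta_i^2)_+^{|C_i\setminus\{w\}|},$$
and $g_i(2u)\le g_i(u)^2$. Let $F(u_0)=1/2$. Then $\sum_ig_i(u_0)\le\ln2$, so $1-F(2^lu_0)\le(\ln2)^{2^l}$ for integers $l\ge0$. For $u\le u_0$ we have $\sum_ig_i(u)\ge1/2$, and therefore
$$F(u/2)\le\prod_i\big(1-\sqrt{g_i(u)}\big)=\frac{F(u)}{\prod_i\big(1+\sqrt{g_i(u)}\big)}\le\tfrac23F(u).$$
The probabilities of the dyadic intervals thus decay geometrically on both sides of the median. This proves (20).

By (13), (17) and (20),
$$\mathbb E\,Q(\Gamma)\lesssim\beta^2p\ln\beta\cdot Q^*\lesssim p^3Q^* .$$
Together with Theorem 5 this proves Theorem 2. □

### A.3 Proof of Theorem 3

Use Steps 1–4 of Appendix A.2 with $p=3$ and $\ell=k+v$ roots, where $v\ge1$. The algorithm now does not depend on $k$, and $\beta\lesssim1$. By (17) the followers contribute $\lesssim Q^*$.

Let $\lambda_i=2^iQ^*/v$ for $i\ge0$, and take the least $i$ such that $\lambda_i$ bounds the scores of all lost leaders. If $i\ge1$, some leader is lost. Then at least $v+1$ followers are roots, and their scores exceed $\lambda_i/2$. By (19) this requires $\nu_{\lambda_i}\ge v+1$, which has probability at most
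$$\mathbb E[\nu_{\lambda_i}(\nu_{\lambda_i}-1)]/v^2\lesssim4^{-i}.$$

By (18), $\|\sum_{j=1}^kZ_j(\lambda_i)\|_3\lesssim k$. Hölder's inequality now bounds the expected contribution of the lost leaders by
$$2^{O(m)}\sum_{i\ge0}\lambda_i\,k\,4^{-2i/3}\lesssim\frac kv\,Q^* .$$
The total is $\lesssim(1+k/v)\,Q^*=\frac{\ell}{\ell-k}\,Q^*$, and admissibility is Theorem 5. □
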